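# SIMULTANEOUS MINIMAX ESTIMATION OF FUNCTIONS AND THEIR DERIVATIVES AT AN EXPONENTIALLY SMALL PRICE

Claude

*Autonomous unpublished manuscript*

It is shown that, in Gaussian white noise, one estimate attains the exact finite-sample minimax risks for a function and for each of its derivatives of order less than $\alpha$, up to the factor $1+\exp(-cn^{1/(2\alpha+1)})$, over a periodic Sobolev class of integer order $\alpha\ge2$ under integrated squared error loss. The order of the exponent cannot be improved. An upper bound of the same form holds for adaptation to finitely many Hölder, Sobolev or Besov balls with integrability index at least 2, any two of which differ in smoothness or are different multiples of one ball.

**1. Introduction.** A curve estimate is seldom used for only one purpose. It gets differentiated, and it is expected to work under several assumptions about smoothness. Each purpose has its own minimax estimate, and we ask how much is lost when a single estimate must serve all of them.

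We observe
$$dY_n(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad 0\le t\le1,\tag{1.1}$$
where $W$ is a standard Brownian motion and $f$ is one-periodic. Let $\theta_j$, $j\ge0$, be the coefficients of $f$ in the trigonometric basis whose $j$th element has frequency $\lceil j/2\rceil$, and let $\hat\theta_j$ be their empirical counterparts. For a class $F$ and an integer $k\ge0$ put
$$R_n(\hat f,F,k)=\sup_{f\in F}E_f\int_0^1\big(\hat f^{(k)}(t)-f^{(k)}(t)\big)^2dt,\qquad R_n(F,k)=\inf_{\hat f}R_n(\hat f,F,k).$$
Thus $R_n(F,k)$ is the exact minimax risk at the given $n$.

The basic example is $W_2^\alpha Q=\{f:\int_0^1[f^{(\alpha)}]^2\le Q\}$ with integer $\alpha\ge2$. By Pinsker (1980) and Tsybakov (1997), for $k<\alpha$ the linear estimate that multiplies $\hat\theta_j$ by
$$\lambda_j=\Big[1-\big(\lceil j/2\rceil/J\big)^{\alpha-k}\Big]_+,\qquad J^{2\alpha+1}=\frac{nQ(\alpha+k+1)(2\alpha+1)}{2(2\pi)^{2\alpha}(\alpha-k)},\tag{1.2}$$
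has maximal risk $(1+o(1))R_n(W_2^\alpha Q,k)$.

Define the *price* of a list of problems $(F_1,k_1),\dots,(F_m,k_m)$ by
$$\Delta_n=\inf_{\hat f}\ \max_{1\le i\le m}\frac{R_n(\hat f,F_i,k_i)}{R_n(F_i,k_i)}-1.\tag{1.3}$$
For the list $(W_2^\alpha Q,k)$, $0\le k<\alpha$, Efromovich (1998) proved that $\Delta_n\to0$, using the blockwise estimate of Efromovich and Pinsker (1984). He also proved that no linear estimate achieves this.

Later oracle inequalities give remainders that are powers of $n$, relative to linear estimates. See Cavalier and Tsybakov (2002), and Bellec and Yang (2020) for an additive remainder of order $1/n$. Zhang (2005) obtained adaptation with the factor $1+o(1)$ over Besov bodies. As far as we know, no earlier result on these problems approaches the exact minimax risks faster than a power of $n$, or decides whether a polynomial price is necessary. For other pairs of losses the price can be unbounded; see Cai, Low and Zhao (2007).

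We prove that, for Efromovich's list and all large $n$,
$$\exp\big(-Cn^{1/(2\alpha+1)}\big)\le\Delta_n\le\exp\big(-cn^{1/(2\alpha+1)}\big).\tag{1.4}$$
So exact simultaneous minimaxity is impossible, but no term of an expansion in powers of $n$ can detect the loss.

The upper bound is proved in the next section. It does not require the values of the minimax risks, and it also covers adaptation over Hölder and Besov classes. It is an existence result, and we do not give an algorithm. In Section 3 we prove the lower bound for Sobolev classes of a common order. Throughout, $c$ and $C$ denote positive constants that may depend on the list but not on $n$.

**2. The price is exponentially small.** Let $\psi_{sl}$, $s\ge0$, $0\le l<2^s$, be the periodized Meyer wavelets [Meyer (1992)]. They are orthonormal trigonometric polynomials with frequencies between $2^s/3$ and $2^{s+2}/3$. We call $F$ a *class of smoothness* $\alpha>0$ if it is convex, is invariant under addition of constants, and for some $c_0,C_0>0$ satisfies
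$$\sup_{f\in F}\sum_{j\ge M}\theta_j^2\le C_0M^{-2\alpha},\qquad c_02^{-s(\alpha+1/2)}\sum_l\pm\psi_{sl}\in F\tag{2.1}$$
for all $M\ge1$, all $s$ and all signs. Examples are the balls of the Hölder seminorm of order $\alpha$, and of the seminorms of $W_p^\alpha$ and $B^\alpha_{p,q}$ with $2\le p\le\infty$, $1\le q\le\infty$. A *problem* is a pair $(F,k)$ with $0\le k<\alpha$.

Two problems $(F,k)$ and $(F',k')$ of equal smoothness are called *separated* if, for some $\gamma>0$ and all large $n$, the following holds on at least one of the two classes. No finitely supported prior on that class has Bayes risk at least $(1-\gamma)R_n(F,k)$ for the $k$th derivative and at least $(1-\gamma)R_n(F',k')$ for the $k'$th derivative.

THEOREM 2.1. *Consider a finite list of problems in which any two problems of equal smoothness are separated, and let $\alpha$ be the largest smoothness in the list. Then, for all large $n$,*
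$$\Delta_n\le\exp\big(-cn^{1/(2\alpha+1)}\big).$$
*Two problems $(F,k)$ and $(F',k')$ are separated in each of the following cases:*

(i) *$F'=aF$ with $a>0$, $a\ne1$;*

(ii) *$F=F'$ is one of the classes $W_2^\alpha Q$ and $k\ne k'$.*

COROLLARY 2.1. *There is one sequence of estimates $\hat f_n$ such that*
$$R_n(\hat f_n,W_2^\alpha Q,k)=\big(1+o(n^{-A})\big)R_n(W_2^\alpha Q,k)$$
*for every $A>0$, every integer $\alpha\ge2$, every rational $Q>0$ and every $k<\alpha$. There is also such a sequence for $k=0$ and all Hölder balls of rational order and radius.*

Indeed, enumerate the problems. The price of the first $m$ is less than $n^{-m}$ for $n\ge n_m$, where $n_m$ may be taken increasing. Use the corresponding estimate for $n_m\le n<n_{m+1}$.

The idea of the proof is this. By duality it suffices to handle one prior for each problem. We split each prior into an easy part, whose Bayes risk is well below the minimax risk, and a hard part. The hard parts of different problems can be told apart with exponentially small error. We use the posterior mean for a mixture in which each easy part has exponentially less weight than the corresponding hard part. The hard parts scarcely notice the others, and Lemma 2.2 shows that the easy parts can afford their small weights. Giving up a little maximal risk in order to do well on an easier set is an idea of Hodges and Lehmann (1952) and Bickel (1983).

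We first remove the mean. Let $R_n^\circ$ be the minimax risk when $\theta_0=0$. An independent normal prior for $\theta_0$ with variance tending to infinity shows that $R_n=R_n^\circ+n^{-1}I(k=0)$. Averaging an estimate over $\hat\theta_0$ under that prior gives an estimate for the reduced problem. Conversely, $\hat\theta_0$ can be added to any estimate for the reduced problem. Since $nR_n^\circ\to\infty$ by Lemma 2.1 below, the two prices differ by at most a factor 2 for large $n$.

From now on we work with the reduced problem and omit the superscript. We write $\theta$ for $\sqrt n(\theta_1,\theta_2,\dots)$, so that the data are $Y=\theta+\xi$ with independent standard normal $\xi_j$. For a prior $\mu$, let $P_\mu$ be the law of $Y$ and $\delta_\mu$ the posterior mean. For a diagonal loss $|x|_A^2=\sum A_{jj}x_j^2$, let $r(\mu)$ be the Bayes risk.

We use four standard facts. First, every estimate $\delta$ satisfies
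$$E_\mu|\delta-\theta|_A^2=r(\mu)+E_\mu|\delta-\delta_\mu|_A^2.\tag{2.2}$$

Second, by the identity of Brown (1971), the Bayes risk for $\theta_j$ is $1-I_j$. Here $I_j=E_\mu(\delta_{\mu,j}-Y_j)^2$ is the Fisher information for a shift of $Y$ along the $j$th coordinate.

Third, let $\zeta$ be independent of $(\theta,\xi)$, and put $Y'=Y+\zeta$, $U=\theta-E(\theta|Y)$ and $U'=\theta+\zeta-E(\theta+\zeta|Y')$. Since $U'-U$ is a function of $(Y,\zeta)$,
$$E|U'|_A^2=E|U|_A^2+E|U'-U|_A^2.\tag{2.3}$$

Fourth, consider the estimates with values in a compact convex set on which the losses are continuous. They form a weakly compact convex subset of vector-valued $L_2(P_0)$, and each risk is convex and weakly lower semicontinuous on it. By the minimax theorem of Fan (1953), the smallest maximal risk is attained and equals the supremum of the Bayes risks over finitely supported priors. This remains true when the index of the problem is part of the parameter.

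LEMMA 2.1. *For a problem $(F,k)$ of smoothness $\alpha$, fixed $0\le a<a'$ and large $n$,*
$$R_n(a'F,k)\ge R_n(aF,k)+cn^{-2(\alpha-k)/(2\alpha+1)}.$$
*Moreover, $R_n(F,k)\asymp n^{-2(\alpha-k)/(2\alpha+1)}$.*

PROOF. Let $\theta$ have a finitely supported prior on $aF$. Let $\zeta$ be the coefficient vector of $\beta\sum_l\pm\psi_{sl}$, with independent random signs and $\beta=(a'-a)c_0\sqrt n\,2^{-s(\alpha+1/2)}$. By convexity, $\theta+\zeta$ corresponds to a function in $a'F$.

We have $|\zeta|^2=2^s\beta^2$. By (2.1), the projection of $\theta+\zeta$ on the span of the $\psi_{sl}$ has norm at most $C|\zeta|$, uniformly in $s$. Conditioning additionally on $\theta$ gives
$$E|E(\zeta|Y')|^2\le|\zeta|^2E\tanh^2\{\beta(\beta+\xi_1)\}\le|\zeta|^2\beta^2(1+\beta^2).$$
Choose $2^s\asymp n^{1/(2\alpha+1)}$ so that $\beta$ is sufficiently small. Then
$$E\langle U'-U,\zeta\rangle=|\zeta|^2-E\langle\theta+\zeta,E(\zeta|Y')\rangle\ge|\zeta|^2/2.$$
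So the part of $U'-U$ at frequencies at least $2^s/3$ has mean square at least $|\zeta|^2/4$. By (2.3) the Bayes risk, in the original units, increases by at least $c2^{2sk}|\zeta|^2/n$. This proves the first assertion. The second follows from the case $a=0$ and from the risk of the projection estimate. $\square$

The next two lemmas concern finitely supported measures on a Euclidean space of arbitrary finite dimension. Let $B$ be a nonnegative diagonal matrix that vanishes outside the first $M$ coordinates, and let $0<\tau\le1/(4\|B\|)$. Write $p_\nu$ for the density of $\nu*N(0,I)$, $p_\nu^s$ for that of $\nu*N(0,I+sB)$, and $h$ for differential entropy. For a prior $\nu$ define
$$\Phi(\nu)=\operatorname{tr}B-\bar I,\qquad \bar I=\frac2\tau\big[h(p_\nu^\tau)-h(p_\nu)\big]=\frac1\tau\int_0^\tau\!\!\int|\nabla\log p_\nu^s|_B^2\,p_\nu^s\,dy\,ds.\tag{2.4}$$
The last equality is de Bruijn's identity [Stam (1959)]. By Brown's identity, $\Phi(\nu)$ is the average over $s\in[0,\tau]$ of the Bayes risks of the priors $\nu*N(0,sB)$. In particular $\bar I\le\operatorname{tr}B$.

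LEMMA 2.2. *If $\mu$ and $\nu$ are priors with $\int p_\nu\log(p_\nu/p_\mu)\le t$, then*
$$E_\nu|\delta_\mu-\theta|_B^2\le\Phi(\nu)+6t/\tau+5\tau\|B\|\operatorname{tr}B.$$

PROOF. Put $p=p_\mu$, so that $\delta_\mu(y)=y+\nabla\log p(y)$. The formula of Stein (1981) gives
$$E_\nu|\delta_\mu-\theta|_B^2=\operatorname{tr}B+2E_\nu Z-G,\tag{2.5}$$
where $Z=\sum B_{jj}\partial_j^2p/p$ and $G=E_\nu|\nabla\log p|_B^2$.

Now $Z=E_\mu(|\xi|_B^2-\operatorname{tr}B\mid Y)$. Jensen's inequality and the chi-square moment generating function yield $\log E_\mu e^{\tau Z}\le2\tau^2\operatorname{tr}B^2$. The entropy inequality $\tau E_\nu Z\le t+\log E_\mu e^{\tau Z}$ then gives
$$E_\nu Z\le t/\tau+2\tau\|B\|\operatorname{tr}B.\tag{2.6}$$

To bound $G$ from below we use a transport argument of the kind given by Otto and Villani (2000). Let $y_0$ have density $p_\nu$, and solve $dy_s/ds=-\frac12B\nabla\log p_\nu^s(y_s)$. The vector field is Lipschitz, and its continuity equation is the heat equation satisfied by $p_\nu^s$. Hence $y_s$ has density $p_\nu^s$. It follows that $y_\tau-y_0=-\tau Bg/2$, where $g=\tau^{-1}\int_0^\tau\nabla\log p_\nu^s(y_s)\,ds$ and $E|g|_B^2\le\bar I$.

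Since $\log p(y)+|y|^2/2$ is convex,
$$\log p(y_\tau)\ge\log p(y_0)-\frac\tau4\big(|\nabla\log p(y_0)|_B^2+|g|_B^2\big)-\frac{\tau^2}8\|B\|\,|g|_B^2.$$
Also $E\log p(y_\tau)\le-h(p_\nu^\tau)$ and $E\log p(y_0)\ge-h(p_\nu)-t$. Taking expectations and using (2.4), we get
$$G\ge\bar I-4t/\tau-\tau\|B\|\bar I/2.$$
Together with (2.5) and (2.6), this proves the lemma. $\square$

LEMMA 2.3. (a) *If $\nu=\sum u_l\nu_l$ is a mixture of at most $e^t$ priors, then $\Phi(\nu)\le\sum u_l\Phi(\nu_l)+2t/\tau$.*

(b) *Let $v\ge1+\tau\|B\|$, and let $\nu^v$ be the law of $\theta/\sqrt v$ under $\nu$. With $r$ computed for the loss $|\cdot|_B^2$,*
$$\Phi(\nu)^{1/2}\le\{v\,r(\nu^v)\}^{1/2}+(\tau\|B\|\operatorname{tr}B)^{1/2}.$$

(c) *Let $\nu$ and $\nu'$ be measures of mass at most 1, with $\sum_{j>M}\theta_j^2\le M'$ on their supports. Suppose that $\omega=\int\min(p_\nu,p_{\nu'})\ge e^{-t}$. Then there are priors $\mu\le\nu/\omega$ and $\mu'\le\nu'/\omega$, depending only on $\nu$ and $\nu'$, such that*
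$$|\Phi(\mu)-\Phi(\mu')|\le\frac4\tau\Big(\sqrt{8t(M+M')}+4t\Big).$$

PROOF. (a) The entropy of the mixture lies between the average entropy and the average entropy plus $t$.

(b) Let $\zeta\sim N(0,sB)$ with $s\le\tau$, and estimate $\theta+\zeta$ by $E(\theta\mid\theta+\zeta+\xi)$. As an estimate of $\theta$, this has risk at most $v\,r(\nu^v)$, because $I+sB\le vI$. Also $E|\zeta|_B^2\le\tau\|B\|\operatorname{tr}B$. Apply the triangle inequality.

(c) Put $u=\min(p_\nu,p_{\nu'})/p_\nu$ and $\mu(d\theta)=(E_\theta u)\,\nu(d\theta)/\omega$. The density $\bar p=\min(p_\nu,p_{\nu'})/\omega$ is the $\mu$-mixture of the laws $u\,dP_\theta/E_\theta u$. Such a law has Kullback–Leibler divergence at most $\log(1/E_\theta u)$ from $P_\theta$. By Jensen's inequality, the $\mu$-average of this bound is at most $t$.

Talagrand (1996) proved that the squared quadratic Wasserstein distance from any law to $N(\theta,I)$ is at most twice the divergence. So $p_\mu$ is within distance $\sqrt{2t}$ of $\bar p$. Define $\mu'$ in the same way. Then there are $Y\sim p_\mu$ and $Y'\sim p_{\mu'}$ with $E|Y-Y'|^2\le8t$.

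We conclude as in Polyanskiy and Wu (2016). Put $H(p)=h(p)-\frac12\int\sum_{j>M}y_j^2\,p$ and $g(y)=\log p_{\mu'}(y)+\frac12\sum_{j>M}y_j^2$. The function $g(y)+|y|^2/2$ is convex. Also $\partial_jg$ equals $\delta_{\mu',j}-y_j$ for $j\le M$ and $\delta_{\mu',j}$ otherwise, so $E|\nabla g(Y')|^2\le M+M'$. Therefore
$$H(p_\mu)\le-Eg(Y)\le H(p_{\mu'})+\sqrt{8t(M+M')}+4t.$$
The same holds with $\mu$ and $\mu'$ interchanged, and after one independent $N(0,\tau B)$ vector is added to both $Y$ and $Y'$. Since $h$ may be replaced by $H$ in (2.4), the assertion follows. $\square$

PROOF OF THEOREM 2.1. *Choice of constants.* Let $\Theta_i$ be the set of rescaled coefficient vectors of $F_i$, let $\alpha_i$ be its smoothness, and put $N_i=n^{1/(2\alpha_i+1)}$. Normalize the $i$th loss as $|x|_i^2=\sum w_{ij}x_j^2$ so that its minimax risk is 1, and let $r_i$ be the corresponding Bayes risk. By Lemma 2.1, $w_{ij}\asymp j^{2k_i}N_i^{-2k_i-1}$. By (2.1),
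$$\sum_{j>M}w_{ij}\theta_j^2\le C(N_i/M)^{2(\alpha_i-k_i)}\qquad\text{for }\theta\in\Theta_l,\ \alpha_l\ge\alpha_i.\tag{2.7}$$

Let $\gamma<1$ serve in the definition of separation, for the reduced problems and all pairs of equal smoothness. Put $M_i=\lceil bN_i\rceil$, with $b\ge1$ so large that (2.7) is at most $\gamma/64$ when $M=M_i$. Let $B_i$ be the $i$th loss matrix restricted to the first $M_i$ coordinates. Then $\operatorname{tr}B_i\le C_b$ and $\|B_i\|\le C_b/N_i$ for a constant $C_b$.

Define $\Phi_i$ by (2.4) with $B=B_i$ and $\tau=\tau_i=\varepsilon N_i$, and put $v=1+\varepsilon C_b$. Choose $\varepsilon$ so small that $\varepsilon C_b\le1/4$, that $5\varepsilon C_b^2\le\gamma/16$, and that Lemma 2.3(b) gives
$$\Phi_i(\mu)\ge1-\gamma/2\quad\Longrightarrow\quad r_i(\mu^v)\ge1-\gamma.\tag{2.8}$$
If $\mu$ is supported on a class, so is $\mu^v$, because the classes are convex and contain zero.

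Next put $K=\kappa n^{1/(2\alpha+1)}$ and $t=(2m+1)K$. On classes of smoothness at least $\alpha_i$ we have $\sum_{j>M_i}\theta_j^2\le CN_i$. We can therefore choose $\kappa$ so small that, for every $i$, $8t/\tau_i\le\gamma/16$ and the bound in Lemma 2.3(c) for $\Phi_i$ is at most $\gamma/4$ on these classes.

Finally, let $T$ be the projection on the first $L=\lceil e^{K/(4\alpha)}\rceil$ coordinates. For large $n$, all $x,x'$ in the convex hull of $\bigcup\Theta_l$ and all $\theta\in\Theta_i$,
$$|T(x-x')|_i^2\le e^{K/2},\qquad|\theta-T\theta|_i^2\le e^{-cK}.\tag{2.9}$$
By the minimax theorem it suffices to prove the following. For any finitely supported measures $\mu_i$ on $\Theta_i$ with total mass 1, there is an estimate $\delta$ with values in that convex hull such that
$$\sum_i\int E_\theta|T(\delta-\theta)|_i^2\,\mu_i(d\theta)\le1+Ce^{-K/2}.\tag{2.10}$$
The projection of $Y$ on the span of the support points and the first $L$ coordinate vectors is sufficient. All densities below are taken on this finite-dimensional space.

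*Easy and hard parts.* Remove from $\mu_i$ a submeasure of mass at least $e^{-t}$ whose normalization has $\Phi_i\le1-\gamma/4$, and repeat as long as this is possible. There are at most $e^t$ steps. Call the sum of the removed measures the *easy* part, and the remainder the *hard* part. By Lemma 2.3(a), the normalized easy part satisfies
$$\Phi_i\le1-\gamma/4+2t/\tau_i.\tag{2.11}$$
List the parts as $\nu_1,\dots,\nu_{2m}$ in order of decreasing smoothness. Among parts of equal smoothness, put the hard ones first. Zero measures are ignored below.

We claim that
$$\int\min(p_{\nu_s},p_{\nu_u})<e^{-t}\qquad\text{if }\nu_s\text{ is hard and }u<s.\tag{2.12}$$
Suppose not, and let $\nu_s$ and $\nu_u$ belong to problems $i$ and $l$. Take $\mu$ and $\mu'$ from Lemma 2.3(c). Since $\nu_s$ is hard, $\Phi_i(\mu)>1-\gamma/4$. Hence $\Phi_i(\mu')>1-\gamma/2$.

If $\alpha_l>\alpha_i$, this contradicts (2.8), because $R_n(F_l,k_i)=o(R_n(F_i,k_i))$. If $\alpha_l=\alpha_i$, then $\nu_u$ is also hard. By symmetry, $\Phi_i$ and $\Phi_l$ then both exceed $1-\gamma/2$ at $\mu$ and at $\mu'$. By (2.8) this contradicts separation, and (2.12) is proved.

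*The estimate.* Let $\delta$ be the posterior mean for the prior $\mu$ proportional to $\sum_se^{-sK}\nu_s$. Thus $\delta=\sum_s\chi_s\delta_s$, where $\chi_s$ is the posterior probability of the $s$th part and $\delta_s$ is the posterior mean of that part. Then
$$\int\chi_u\,p_{\nu_s}\le e^{-K}\qquad\text{if }u>s,\text{ or if }u<s\text{ and }\nu_s\text{ is hard}.\tag{2.13}$$
In the first case this follows from $\chi_up_{\nu_s}\le e^{-K}p_{\nu_u}$. In the second it follows from $\chi_up_{\nu_s}\le e^{2mK}\min(p_{\nu_s},p_{\nu_u})$ and (2.12).

Let $\nu_s$ be the hard part of problem $i$, and write $|\nu_s|$ for its mass. A Bayes risk does not exceed the exact minimax risk. So by (2.2), convexity, (2.9) and (2.13), the contribution of $\nu_s$ to (2.10) is at most
$$|\nu_s|+\int|T(\delta-\delta_s)|_i^2\,p_{\nu_s}\le|\nu_s|+2me^{-K/2}.$$

Now let $\nu_s$ be the easy part of problem $i$. If $|\nu_s|<e^{-K}$, its contribution is at most $e^{-K/2}$. Otherwise $p_{\nu_s}/|\nu_s|\le e^tp_\mu$. By Lemma 2.2 and (2.11), the first $M_i$ coordinates then contribute at most $(1-\gamma/8)|\nu_s|$.

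On the remaining coordinates, bound the loss of $\delta$ by the $\chi_u$-average of the losses of the $\delta_u$. By (2.7), the parts of smoothness at least $\alpha_i$ contribute at most $\gamma|\nu_s|/16$. The other parts have $u>s$, and by (2.9) and (2.13) they contribute at most $2me^{-K/2}$. Summing over $s$ gives (2.10).

*Separation.* In case (i) we may assume that $a>1$. Lemma 2.1 gives $R_n(F,k')\le(1-c)R_n(aF,k')$, which implies separation.

In case (ii) we use the calculation by which Efromovich (1998) ruled out linear estimates. Label the two problems 1 and 2, and let $\lambda_{1j},\lambda_{2j}$ be their weights (1.2). For any prior $\mu$ on the class put $\lambda_j^*=E\theta_j^2/(1+E\theta_j^2)$. Comparing the average risks of the weights $\lambda_{ij}$ and $\lambda_j^*$ gives
$$r_i(\mu)+\sum_jw_{ij}(\lambda_{ij}-\lambda_j^*)^2\le1+o(1),\qquad i=1,2.$$
By (1.2), $|\lambda_{1j}-\lambda_{2j}|\ge c$ for at least $cN_1$ indices $j\asymp N_1$. For these indices $w_{ij}\asymp1/N_1$. Hence $r_1(\mu)+r_2(\mu)\le2-c$, uniformly in $\mu$. $\square$

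**3. The order of the exponent is sharp for Sobolev classes.** The previous section leaves open whether the price is even smaller, or zero. We now show that for Sobolev classes of a common order it is not. Together with Theorem 2.1 this proves (1.4).

THEOREM 3.1. *Let $\alpha\ge2$ be an integer, and let the list contain two distinct problems $(W_2^\alpha Q,k)$ and $(W_2^\alpha Q',k')$. Then $\Delta_n\ge\exp(-Cn^{1/(2\alpha+1)})$ for all large $n$.*

An almost exactly minimax estimate must agree with the least favorable Bayes estimate wherever the least favorable marginal density is not too small. We show that these regions meet for the two problems. A direct change of measure, as in Brown and Low (1996), costs a factor $e^{Cn}$ because of the low frequencies. We therefore need some information about the exact least favorable prior.

Fix one problem and put
$$N=n^{1/(2\alpha+1)},\qquad a_j=(\lceil j/2\rceil/N)^{2\alpha},\qquad w_j=(\lceil j/2\rceil/N)^{2k},\qquad\mathcal E(\theta)=\sum a_j\theta_j^2.$$
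The class is $\Theta=\{\mathcal E\le q_0\}$ with $q_0=Q(2\pi)^{-2\alpha}N$. The loss is proportional to $|x|_A^2=\sum w_jx_j^2$. Let $S(q)$ be the minimax risk for this loss over $\{\mathcal E\le q\}$, and put $S=S(q_0)\asymp N$. Rescaling the data and adding noise shows that
$$S(q)\le S(q')\le(q'/q)S(q),\qquad q\le q'.\tag{3.1}$$
Each ellipsoid is compact in $|\cdot|_A$, and the Bayes risk is weakly upper semicontinuous. So a least favorable prior exists, and by (2.2) its posterior mean is minimax.

LEMMA 3.1. *For large $n$ and $q_0/2\le q\le q'\le q_0$, we have $S(q')-S(q)\ge c(q'-q)$.*

PROOF. We begin with a quantitative form of Pinsker's argument. Put $t_j=(\beta\sqrt{w_j/a_j}-1)_+$, where $\beta$ is determined by $\sum a_jt_j=q$, and put $\Lambda=\operatorname{diag}\{t_j/(1+t_j)\}$. Then $\beta\asymp1$ and $t_j=0$ for $j>CN$. The risk of $\Lambda Y$ is at most $S_L-(q-\mathcal E(\theta))/\beta^2$, where $S_L=\sum w_j\Lambda_{jj}^2+q/\beta^2$. Equality holds if $\theta_j=0$ whenever $t_j=0$.

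Take independent $\theta_j\sim N(0,t_j)$. The numbers $a_jt_j$ are bounded and $\operatorname{Var}\mathcal E\asymp N$, so the event $V=\{\mathcal E\le q\}$ has probability tending to $1/2$. The posterior covariance is at most the identity. Hence conditioning the prior on $V$ moves the posterior mean by a squared distance of at most $1/P(V|Y)$, whose expectation given $V$ is $1/P(V)$. Applying (2.2) to the conditioned prior gives $S(q)\ge S_L-C\sqrt N$. Thus a least favorable prior $\mu$ for $S(q)$ satisfies
$$E_\mu|\delta_\mu-\Lambda Y|_A^2\le C\sqrt N.\tag{3.2}$$

Let $\rho(\theta)$ be the risk of $\delta_\mu$. Let $H$ be the span of the coordinates $N<j\le2N$, and let $d$ be its dimension. Given $\theta\sim\mu$, let $u$ be a unit vector in $H$ parallel to the projection of $(a_j\theta_j)$ on $H$, or a fixed unit vector if that projection is zero. Draw $\zeta$ uniformly from the sphere of radius $s$ in $H\cap u^\perp$. Then $\mathcal E(\theta+\zeta)\le q+Cs^2$.

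Given $\theta$, the law of $\zeta$ is symmetric. So the first-order terms in Bayes' formula cancel, and for fixed $n$ and $s\to0$ the posterior mean for $\theta+\zeta$ differs from $\delta_\mu$ by $O(s^2e^{C|Y_H|})$. By (2.2) and Taylor's formula,
$$S(q+Cs^2)\ge S(q)+\frac{s^2}{2(d-1)}E\Big\{\sum_{N<j\le2N}\partial_j^2\rho(\theta)-\partial_u^2\rho(\theta)\Big\}+O(s^3).\tag{3.3}$$

To bound the sum, apply (2.3) with a different perturbation: an independent $N(0,v)$ variable $\zeta_j$ added to the $j$th coordinate. Since $E(\zeta_j|Y')=vE(\xi_j|Y')$,
$$E\{(U_j'-U_j)\zeta_j\}=vE\{E(\xi_j|Y')^2\}\ge v/(1+v+E\theta_j^2).$$
The Bayes risk therefore increases by at least $w_jv/(1+v+E\theta_j^2)^2$, and so does the average of $\rho$. Letting $v\to0$ gives $E\partial_j^2\rho\ge2w_j/(1+E\theta_j^2)^2$. Since $\sum_{N<j\le2N}E\theta_j^2\le CN$, the expected sum in (3.3) is at least $cN$.

For the last term put $\eta=\langle u,\xi\rangle$, $\ell=|\delta_\mu-\theta|_A^2$ and $\ell_0=|\Lambda Y-\theta|_A^2$. Differentiating the normal density gives
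$$\partial_u^2\rho=E_\theta\big\{(\eta^2-1)\ell-4\eta\langle u,\delta_\mu-\theta\rangle_A+2|u|_A^2\big\}.$$
The last two terms contribute $O(\sqrt N)$, and $E_\theta\{(\eta^2-1)\ell_0\}=2|\Lambda u|_A^2=O(1)$. By (3.2), $E|\ell-\ell_0|\le CN^{3/4}$. The second moment of $\ell-\ell_0$ is at most a power of $N$. Splitting according to whether $\eta^2\le N^{1/8}$, we get $E\partial_u^2\rho=O(N^{7/8})$.

Hence the lower right derivative of $S(\cdot)$ is at least $c$ throughout $[q_0/2,q_0]$. Since $S(\cdot)$ is continuous by (3.1), the lemma follows. $\square$

Now let $\mu$ be least favorable for $\Theta$. Let $M$ run through $1,2,4,\dots,M_*$, where $N<M_*\le2N$, and put
$$\sigma_M=M\sqrt{a_Mw_M},\qquad T_M=\sum_{j\le M}w_j.$$
The subscripts $\le M$ and $>M$ denote restriction to those coordinates, both for vectors and for Bayes risks.

Let $z^M$ be a random vector supported on the first $M$ coordinates, with $z_j^M=(Mw_j/\sigma_M)^{1/2}V_j$. The $V_j$ are independent, with the density $\cos^2(\pi x/2)$ on $[-1,1]$ used by Bickel (1981), whose Fisher information is $\pi^2$. The vectors $z^M$ are independent of each other and of $(\theta,\xi)$. Writing $I(z_j^M)$ for Fisher information, we have
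$$\mathcal E(z^M)\le\sigma_M,\qquad\sum_{j\le M}w_jI(z_j^M)=\pi^2\sigma_M,\qquad\sum_j(z_j^M)^2/w_j\le M^2/\sigma_M.\tag{3.4}$$

LEMMA 3.2. *For large $n$, all these $M$ and all $x>0$, we have $\mu\{\mathcal E(\theta_{\le M})\ge x\sigma_M\}\le C/x$.*

PROOF. Take any prior on the coordinates $j>M$ with $\mathcal E\le q$, and adjoin $z^M$ to it. By Brown's identity and (3.4), the Bayes risk of the original prior is at most
$$S(q+\sigma_M)-T_M+\pi^2\sigma_M.\tag{3.5}$$

We may assume that $x$ exceeds a large constant. Put $e=x\sigma_M/9$, and consider the events $G=\{\mathcal E(Y_{\le M})\ge4e\}$ and $V=\{\mathcal E(\xi_{\le M})\le e\}$. Since $\alpha-k\ge1$, we have $\sigma_M\ge a_MN$. Therefore $P(V^c)\le\exp(-N)$. On $G\cap V$ we have $\mathcal E(\theta_{>M})\le q_0-e$.

Estimate $\theta_{>M}$ from $Y_{>M}$ as follows. On $G$ use the Bayes rule for its law given $G\cap V$, and on $G^c$ use the Bayes rule for its law given $G^c$. The noise $\xi_{>M}$ is independent of $(\theta,\xi_{\le M})$, and the loss is bounded by a power of $N$. So (3.5), (3.1) and Lemma 3.1 give
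$$r_{>M}(\mu)\le S-T_M+C\sigma_M-c\,e\,P(G\cap V).$$
But $r_{>M}(\mu)\ge S-T_M$, whence $P(G\cap V)\le C/x$. It remains to note that $\{\mathcal E(\theta_{\le M})\ge9e\}\cap V\subset G$ and that $V$ is independent of $\theta$. $\square$

Let $D(x)$ be the Kullback–Leibler divergence of $P_x$ from $P_\mu$. Direct differentiation gives
$$\nabla D(x)=x-E_x\delta_\mu.\tag{3.6}$$

LEMMA 3.3. *With probability at least $1/2$, a point $\theta\sim\mu$ can be joined to zero by a polygonal path in $\Theta$, with $O(\log N)$ segments, along which $D\le CN$.*

PROOF. Put $\rho_M=(1+\sigma_M/q_0)^{-1/2}$ and $X_M=\rho_M(z^M+\theta_{>M})$, so that $X_M\in\Theta$. The vertices of the path are $X_{1/2}=\theta$, then $X_1,X_2,X_4,\dots,X_{M_*}$, and finally 0.

Consider $X=(1-u)X_{M/2}+uX_M$ with fixed $u\in[0,1]$, and let $r(X)$ be the Bayes risk of its law. We can write $X=\Gamma\theta+z$, where $z$ is independent of $\theta$ and $\Gamma$ is diagonal with entries in $[0,1]$. For $j>M$ we have $z_j=0$ and $\Gamma_{jj}\ge\rho_M$. The observation $X+\xi$ can be generated from $\theta+\xi$ by applying $\Gamma$ and adding an independent vector. Hence $r_{>M}(X)\ge\rho_M^2r_{>M}(\mu)$.

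Let $\mathcal I(X)=\sum_{j\le M}w_jI_j$, with $I_j$ computed for the observation $X+\xi$. Brown's identity now gives
$$S\ge r(X)\ge S+\mathcal I(\theta)-\mathcal I(X)-C\sigma_M.\tag{3.7}$$

Fisher information does not increase under randomization. For $u\ge1/2$, the independent summand $u\rho_Mz^M$ therefore gives $\mathcal I(X)\le C\sigma_M$. By (3.7), also $\mathcal I(\theta)\le C\sigma_M$. For $u<1/2$, use the summand proportional to $z^{M/2}$ when $j\le M/2$. When $M/2<j\le M$, use $\Gamma_{jj}\ge c$ and $\Gamma_{jj}^2I_j(X+\xi)\le I_j(\theta+\xi)$. This gives $\mathcal I(X)\le C\sigma_M$ for all $u$.

Since $\delta_\mu$ is minimax, (2.2) and (3.7) show that under the prior $X$ it is within mean square $C\sigma_M$, in $|\cdot|_A$, of the posterior mean for that prior. Combining this with the bound on $\mathcal I(X)$, (3.6) and Jensen's inequality, we obtain the first of the inequalities
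$$E\sum_{j\le M}w_j\{\partial_jD(X)\}^2\le C\sigma_M,\qquad\sup_{x\in\Theta}|\nabla D(x)|_A^2\le S.\tag{3.8}$$
The second holds because squared bias does not exceed risk.

By Lemma 3.2, for a large constant $C$ the event
$$\Omega=\{\mathcal E(\theta_{\le M})\le C(N/M)\sigma_M\text{ for all }M\}$$
has probability at least $3/4$. Put $g=X_M-X_{M/2}$. We have $a_Mw_M=\sigma_M^2/M^2$ and $1-\rho_M\le C\sigma_M/N$. So on $\Omega$, by (3.4),
$$\sum_{j\le M}g_j^2/w_j\le CNM/\sigma_M,\qquad\sum_{j>M}g_j^2/w_j\le CM^2/N.$$
By (3.8) and the Cauchy–Schwarz inequality, the total variation of $D$ on this segment, multiplied by $I(\Omega)$, has expectation at most $C\sqrt{NM}$. These bounds sum to at most $CN$. On the last segment the variation is also at most $CN$, because $\sum_j(X_{M_*})_j^2/w_j\le CN$.

Finally, $ED(\theta)$ is the mutual information between $\theta$ and $Y$. Thus
$$ED(\theta)\le\tfrac12\sum\log(1+E\theta_j^2)\le\tfrac12\sum\{a_jE\theta_j^2+\log_+(1/a_j)\}\le CN.$$
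Markov's inequality completes the proof. $\square$

PROOF OF THEOREM 3.1. Primes refer to the second problem. Suppose that, for infinitely many $n$, an estimate $\delta$ is within the factor $1+e^{-C_1N}$ of both minimax risks. The constant $C_1$ is chosen below. By (2.2),
$$E_\mu|\delta-\delta_\mu|_A^2\le Se^{-C_1N},\tag{3.9}$$
and the same holds for the second problem.

First, $\omega=\int\min(dP_\mu,dP_{\mu'})\to0$. Indeed, the two sequences of weights $\lambda$ and $\lambda'$ in (1.2) differ by at least $c$ on a set $G$ of at least $cN$ indices $j\asymp N$. Both linear estimates are asymptotically minimax. By (2.2) and (3.9), the integral of $\sum_{j\in G}(\lambda_j-\lambda_j')^2Y_j^2$ against $\min(dP_\mu,dP_{\mu'})$ is therefore $o(N)$. But this sum exceeds $cN$ with $P_\mu$-probability tending to 1.

Second, let $C_2N$ bound $D$ and $D'$ on their respective paths in Lemma 3.3. Let $x$ be a point of either ellipsoid with $D(x)\le3C_2N$. We have
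$$-D(x)=E\log\int\exp\{\langle\theta-x,\xi\rangle-|\theta-x|^2/2\}\,\mu(d\theta),$$
$$\langle\theta-x,\xi\rangle\le\tfrac14|\theta-x|^2+\tfrac14\mathcal E(\theta-x)+\sum\xi_j^2/(1+a_j).$$
Since $\sum(1+a_j)^{-1}\le CN$, it follows that $\int e^{-|\theta-x|^2/4}d\mu\ge e^{-CN}$. After enlarging $C$, we get $\mu\{|\theta-x|^2\le CN\}\ge e^{-CN}$.

By (3.9) and $w_j\ge N^{-2k}$, some $\theta$ in this ball satisfies $E_\theta|\delta-\delta_\mu|^2\le e^{(C-C_1)N}$. The Cauchy–Schwarz inequality gives
$$E_x|\delta-\delta_\mu|\le e^{|\theta-x|^2/2}\big(E_\theta|\delta-\delta_\mu|^2\big)^{1/2}\le e^{-N}$$
if $C_1$ is large enough. The same argument applies to $\mu'$. By (3.6), at points of either ellipsoid,
$$|\nabla(D'-D)(x)|\le2e^{-N}\qquad\text{whenever }\max\{D(x),D'(x)\}\le3C_2N.\tag{3.10}$$

Zero lies on the paths for both problems, so $D(0)$ and $D'(0)$ are at most $C_2N$. Put $d_n=D'(0)-D(0)$. Follow a path for $\mu$ from zero to $\theta$; its length is $O(\sqrt n\log n)$. As long as $D'\le3C_2N$, (3.10) gives $D'=D+d_n+o(1)\le2C_2N+o(1)$. Hence this relation holds on the whole path. Consequently,
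$$D'(\theta)-D(\theta)=d_n+o(1)\qquad\text{with }\mu\text{-probability at least }1/2.\tag{3.11}$$

On the other hand, $D'(\theta)-D(\theta)=E_\theta Z$, where $Z=\log(dP_\mu/dP_{\mu'})$. We have $E_\mu Z^-\le E_\mu e^{-Z}=1$, so $E_\theta Z^-\le10$ with $\mu$-probability at least $0.9$. Also $P_\mu(Z\le y)\le e^y\omega\to0$ for every $y>0$, so $E_\theta Z^+\to\infty$ in $\mu$-probability. With (3.11) this shows that $d_n\to+\infty$.

Interchanging the two problems shows that $d_n\to-\infty$. This contradiction proves the theorem. $\square$

## REFERENCES

BELLEC, P. C. and YANG, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proc. Mach. Learn. Res.* **119** 746–755.

BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

BICKEL, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics* 511–528. Academic Press, New York.

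BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

CAI, T. T., LOW, M. G. and ZHAO, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* **13** 1–19.

CAVALIER, L. and TSYBAKOV, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* **123** 323–354.

EFROMOVICH, S. (1998). Simultaneous sharp estimation of functions and their derivatives. *Ann. Statist.* **26** 273–278.

EFROMOVICH, S. and PINSKER, M. S. (1984). Learning algorithm for nonparametric filtering. *Automat. Remote Control* **11** 1434–1440.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

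HODGES, J. L. and LEHMANN, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23** 396–407.

MEYER, Y. (1992). *Wavelets and Operators.* Cambridge Univ. Press.

OTTO, F. and VILLANI, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173** 361–400.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Trans.* **16** 120–133.

POLYANSKIY, Y. and WU, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* **62** 3992–4002.

STAM, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. and Control* **2** 101–112.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

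TALAGRAND, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

TSYBAKOV, A. B. (1997). Asymptotically efficient nonparametric estimation in $L_2$ with general loss. *Problems Inform. Trans.* **33**.

ZHANG, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33** 54–100.
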